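# A Sanov theorem in weighted norms for linear long-memory sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study large deviations of the empirical distribution function of a linear sequence with coefficients $a_s\sim s^{-\beta}$, $\frac12<\beta<1$, and centered i.i.d. innovations of finite variance. We work in the sup-norm with weight $(1+|x|)^\lambda$. The large deviation principle with speed $n^{2\beta-1}$ and a good rate function of fractional Sobolev type holds if and only if $\lambda<2/(2\beta-1)$ and the innovations satisfy an explicit tail condition. No smoothness of the innovations is needed. For $\lambda<1/\beta$ we also find what replaces this principle for Weibull-type tails with exponent at most $2-1/\beta$, and for power tails with index above 2. In each case the empirical distribution deviates towards a mixture of translates of the marginal law. As examples we consider tail-dependent L-statistics and V-statistics with unbounded kernels.

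*Keywords:* Sanov's theorem; Large deviation principle; Linear long-memory sequence; Weighted empirical process; L-statistic; V-statistic; Average Value at Risk

## 1. Introduction

Estimators computed from strongly dependent data converge slowly, and much work has gone into describing their errors. For a plug-in estimator $T(\hat F_n)$, where $\hat F_n$ is the empirical distribution function (DF), the description starts from the empirical process; cf. [7] for functions of Gaussian sequences and [17,27] for linear sequences. Beutner, Wu and Zähle [2] proved a noncentral limit theorem (NCLT) for this process in weighted sup-norms. With it they reached tail-dependent L-statistics and V-statistics with unbounded kernels; see also [3]. Their limit is a Gaussian multiple of the marginal density. So, to first order, $\hat F_n$ is a random translate of the marginal DF $F$. In particular, the NCLT does not distinguish the empirical Average Value at Risk from the sample mean.

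An NCLT does not tell us how likely an estimator is to be wrong by a fixed amount, or what the sample looks like when this happens. For i.i.d. data both questions are answered, for all continuous functionals at once, by Sanov's theorem; cf. [15], and [25] for a necessary and sufficient condition in Wasserstein distances. For Gaussian and linear sequences there are analogues when the spectral density is continuous [10,26], which excludes long memory. Under long memory, large deviations have been studied for partial sums, which are linear in the innovations [6,13,22,24], and moderate deviations for certain nonlinear sums [9]. We know of no large deviation principle (LDP) for $\hat F_n$ in the setting of [2].

The closest result concerns the lattice Gaussian free field. Bolthausen and Deuschel [4] showed that slowly varying shifts of that field produce deviations of its empirical field at a cost of capacity order, given by a Dirichlet energy. The mechanism behind our first theorem is theirs.

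In this article we consider linear sequences with coefficients $a_s\sim s^{-\beta}$, $\frac12<\beta<1$, and centered i.i.d. innovations of finite variance. We use the norms $\|\psi\|_\lambda:=\|\psi\phi_\lambda\|_\infty$ of [2], where $\phi_\lambda(x):=(1+|x|)^\lambda$. Our main result (Theorem 2.1) determines exactly for which weights and which innovation laws the LDP of Gaussian type holds. The critical weight is the Sobolev exponent $2/(2\beta-1)$. For $\lambda\le1/\beta$ the critical tail is $\exp(-x^{2-1/\beta})$.

For heavier tails of Weibull or power type and $\lambda<1/\beta$, deviations are caused by isolated large innovations (Theorems 2.3 and 2.4). Finally, with no tail condition beyond finite variance, mixtures of translates of $F$ are approached at subexponential cost, while staying uniformly away from them is exponentially unlikely (Theorem 2.5). We do not determine the exact exponential rate in this last case.

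Let us briefly explain the method. As in [17,27], we split each observation into a recent part and a prediction from the remote past. A martingale argument shows that the recent parts only contribute a convolution with $F$. What remains is the path of predictions, which is linear in the innovations and can be reduced to finitely many block sums. The weights are handled by a concentration inequality in a weak $\ell^p$-norm, which stays valid at the critical exponents. This is what makes the conditions both necessary and sufficient.

## 2. LDPs based on long-memory sequences

Let
$$X_t:=\sum_{s=0}^\infty a_s\,\varepsilon_{t-s},\qquad t\in\mathbb Z,$$
and assume throughout that

(a) $s^\beta a_s\to1$ for some $\beta\in(\frac12,1)$,

(b) the $\varepsilon_j$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$.

Any other nonzero limit in (a) can be absorbed into the innovations, so long-memory FARIMA sequences are included. Unlike [2], we do not allow a general slowly varying factor. On the other hand, the innovations may be discrete. The DF $F$ of $X_0$ is always continuous, by Lévy's theorem on the atoms of infinite convolutions. We put
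$$\hat F_n:=\frac1n\sum_{t=1}^n\mathbb 1_{[X_t,\infty)},\qquad D:=2\beta-1,\qquad \gamma_*:=D/\beta\in(0,1).$$

We equip the set of all DFs with the possibly infinite distance $\|G-H\|_\lambda$. We say that $\hat F_n$ satisfies the *LDP w.r.t. $\|\cdot\|_\lambda$ with speed $v_n$ and good rate function $J$* if the sets $\{J\le L\}$ are compact and
$$-\inf_{B^\circ}J\le\liminf_{n\to\infty}\frac{\log\mathbb P[\hat F_n\in B]}{v_n}\le\limsup_{n\to\infty}\frac{\log\mathbb P[\hat F_n\in B]}{v_n}\le-\inf_{\overline B}J .$$
Here and below, $B$ is any set of DFs for which the $\{\hat F_n\in B\}$ are events.

For a measurable function $u$ on $[0,1]$, which we call a *profile*, let
$$F_u(x):=\int_0^1F(x-u(t))\,dt .$$
This is the DF of $X_0+u(\tau)$, where $\tau$ is uniform on $[0,1]$ and independent of $X_0$. For $s\le1$ and $h\in L^2(-\infty,1]$ we define elements of $L^1:=L^1[0,1]$ by
$$k_s(t):=(t-s)^{-\beta}\,\mathbb 1_{\{t>s\}},\qquad \mathcal Rh:=\int_{-\infty}^1h(s)\,k_s\,ds .$$
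The map $s\mapsto k_s$ is continuous, and $\|k_s\|_1\le Cw(s)$ with $w(s):=(1+|s|)^{-\beta}$. Up to a constant, $\mathcal Rh$ is the fractional integral of $h$ of order $1-\beta$. Splitting the kernel at $t-s=1$ shows that $\mathcal R$ is bounded into $L^2[0,1]$. Let
$$I(G):=\inf\Big\{\frac{\|h\|_2^2}{2\sigma^2}:\ G=F_{\mathcal Rh}\Big\},\qquad\inf\emptyset:=\infty .$$

**Theorem 2.1.** *Let $\lambda\ge0$. Then $\hat F_n$ satisfies the LDP w.r.t. $\|\cdot\|_\lambda$ with speed $n^D$ and good rate function $I$ if and only if*
$$\lambda<\frac2D\qquad\text{and}\qquad\lim_{x\to\infty}\frac{\log\mathbb P[|\varepsilon_0|>x]}{x^{\gamma}}=-\infty\quad\text{for }\gamma:=D\max\Big\{\lambda,\frac1\beta\Big\}.\tag{1}$$

For Gaussian or bounded innovations, (1) reduces to $\lambda<2/D$. The following proposition describes $I$ up to constants.

**Proposition 2.2.** *The rate $I(G)$ is bounded above and below by positive multiples, depending only on $\beta$ and $\sigma$, of*
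$$\inf\Big\{\int_0^\infty x\,\rho(\{y:|y|>x\})^D\,dx:\ \rho\text{ a probability measure with }G=F*\rho\Big\}.$$

Now let us turn to heavier tails. An innovation of size $yn^\beta$ at time $sn$ adds the profile $yk_s$ to the sample. Given $\gamma\in(0,\gamma_*]$ and $c_\pm\in(0,\infty)$, let $c(y):=c_+y^\gamma$ for $y\ge0$ and $c(y):=c_-|y|^\gamma$ for $y<0$. Put
$$I_\gamma(G):=\inf\Big\{\frac{\|h\|_2^2}{2\sigma^2}+\sum_{i=1}^\infty c(y_i):\ G=F_u,\ \ u=\mathcal Rh+\sum_{i=1}^\infty y_ik_{s_i}\Big\},\tag{2}$$
where only $h=0$ is admitted if $\gamma<\gamma_*$.

**Theorem 2.3.** *Let $\lambda\ge0$, and assume that $x^{-\gamma}\log\mathbb P[\pm\varepsilon_0>x]\to-c_\pm$ for some $\gamma\in(0,\gamma_*]$ and $c_\pm\in(0,\infty)$. Then $\hat F_n$ satisfies the LDP w.r.t. $\|\cdot\|_\lambda$ with speed $n^{\gamma\beta}$ and good rate function $I_\gamma$ if and only if $\lambda<1/\beta$.*

The exponent $\gamma_*$ comes from Nagaev's transition for sums of independent variables [20]. Sums of jump costs as in (2) are familiar from random walks [1].

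For power tails we obtain the probabilities themselves, not only their logarithms. The index $\kappa\beta$ below also governs the stable limits found in [23].

**Theorem 2.4.** *Let $0\le\lambda<1/\beta$, and assume that $x^\kappa\,\mathbb P[\pm\varepsilon_0>x]\to c_\pm\in[0,\infty)$ for some $\kappa>2$. Let $\nu$ be the measure on $\mathbb R\setminus\{0\}$ with $\nu(\{y:\pm y>x\})=c_\pm x^{-\kappa}$, and put*
$$\mu(B):=\int_{-\infty}^1\int\mathbb 1_B(F_{yk_s})\,\nu(dy)\,ds .$$
*If $F\notin\overline B$, where interior and closure refer to $\|\cdot\|_\lambda$, then*
$$\mu(B^\circ)\le\liminf_{n\to\infty}n^{\kappa\beta-1}\mathbb P[\hat F_n\in B]\le\limsup_{n\to\infty}n^{\kappa\beta-1}\mathbb P[\hat F_n\in B]\le\mu(\overline B)<\infty .$$

All DFs that matter in these theorems belong to the set $\mathbb M$ of mixtures $F*\rho$. This set is weakly closed, because tightness of $(F*\rho_i)$ implies tightness of $(\rho_i)$. It separates subexponential from exponential deviations under (a) and (b) alone.

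**Theorem 2.5.** *Let $\delta>0$.*

(i) *There is a $c_0>0$ such that $\mathbb P[\inf_{G\in\mathbb M}\|\hat F_n-G\|_\infty>\delta]\le e^{-c_0n}$ for all large $n$.*

(ii) *For each $G\in\mathbb M$ there is a $C$ such that $\mathbb P[\|\hat F_n-G\|_\infty<\delta]\ge e^{-Cn^D}$ for all large $n$.*

The proofs can be found in Appendices A and B. For statistical functionals, the role played by the delta method in [2] now passes to the contraction principle [8, Theorem 4.2.1]. Continuity therefore takes the place of differentiability.

**Theorem 2.6.** *Let $T$ map a class $\mathbb F$ of DFs into a normed space, and assume that*

(i) *$\hat F_n$ satisfies the LDP w.r.t. $\|\cdot\|_\lambda$ with speed $v_n$ and good rate function $J$,*

(ii) *$\mathbb F$ contains $\{J<\infty\}$ and all empirical DFs, and $T(\hat F_n)$ is measurable,*

(iii) *$T$ is $\|\cdot\|_\lambda$-continuous at each point of $\{J<\infty\}$.*

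*Then $T(\hat F_n)$ satisfies the LDP with speed $v_n$ and good rate function $z\mapsto\inf\{J(G):T(G)=z\}$.*

**Proof.** Let $J(G)<\infty$. If $A$ is closed and $G$ lies in the closure of $T^{-1}(A)$, then $T(G)\in A$. If $A$ is open and $T(G)\in A$, then $T$ maps the elements of $\mathbb F$ in some ball around $G$ into $A$. This gives the two bounds. The level sets are continuous images of compact sets. □

## 3. Examples

### 3.1. L-functionals

Let $K$ be a Lipschitz continuous DF on $[0,1]$, and $\mathcal L(G):=\int x\,dK(G(x))$ for $G$ with finite mean. Since $\mathcal L(G)-\mathcal L(H)=\int(K(H)-K(G))\,dx$, the functional is Lipschitz w.r.t. $\|\cdot\|_\lambda$ for every $\lambda>1$. We may choose $\lambda\in(1,1/\beta)$, so all three tail regimes apply.

Let $K$ be convex as well, so that $\mathcal L$ is a coherent risk measure. Then $\varrho(u):=\mathcal L(F_u)$ is convex, monotone and continuous on $L^1$, and it depends only on the law of $u(\tau)$. Jensen's inequality gives $\varrho(u)\ge\mathcal L(F)+\int u$. Hence for $z>\mathcal L(F)$ and $s<1$ the equation $\varrho(yk_s)=z$ has a unique solution $y(s,z)$, which is positive. Under the assumptions of Theorem 2.4 we obtain
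$$n^{\kappa\beta-1}\,\mathbb P[\mathcal L(\hat F_n)>z]\longrightarrow c_+\int_{-\infty}^1y(s,z)^{-\kappa}\,ds .$$

Under the assumptions of Theorem 2.3 with $\gamma<\gamma_*$, we have
$$n^{-\gamma\beta}\log\mathbb P[\mathcal L(\hat F_n)>z]\longrightarrow-c_+\,y(0,z)^\gamma .$$
To see this, let $u=\sum y_ik_{s_i}$ and $Y:=\sum y_i^+$. Each $k_s(\tau)$ is stochastically smaller than $k_0(\tau)$, so monotonicity and convexity give $\varrho(u)\le\varrho(Yk_0)$. Moreover $c_+Y^\gamma\le\sum c(y_i)$. Thus one jump at time 0 is optimal, and its cost is continuous in $z$.

**Example 3.1** (*Average Value at Risk*). Let $K(x)=(x-\alpha)^+/(1-\alpha)$ with $\alpha\in(0,1)$, and assume (1) with $\lambda=1/\beta$. The function $r\mapsto\sup_{\|h\|_2\le r}\varrho(\mathcal Rh)$ is finite, convex and strictly increasing. So Theorem 2.6 shows that, for $x>0$,
$$j(x):=-\lim_{n\to\infty}n^{-D}\log\mathbb P[\mathcal L(\hat F_n)-\mathcal L(F)>x]$$
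exists and equals $\inf\{I(G):\mathcal L(G)\ge\mathcal L(F)+x\}$.

Let $b_\beta:=\int_0^\infty(y+y^2)^{-\beta}dy$, so that $\int k_s(t)k_s(t')\,ds=b_\beta|t-t'|^{-D}$. Then $\varsigma^2:=\sigma^2b_\beta\int_0^1\int_0^1|t-t'|^{-D}dt\,dt'$ is the limit variance of the sample mean times $n^{D/2}$. The Average Value at Risk of $u(\tau)$ is
$$m(u)=\sup_{|E|=1-\alpha}\frac1{|E|}\int_Eu .$$
By the Cauchy–Schwarz and Riesz rearrangement inequalities, its maximum over $u=\mathcal Rh$ with $\|h\|_2^2\le2\sigma^2L$ is $\sqrt{2L}\,\varsigma(1-\alpha)^{-D/2}$. Jensen's inequality and subadditivity give $m(u)\le\varrho(u)\le\mathcal L(F)+m(u)$. Therefore
$$(1-\alpha)^D\frac{x^2}{2\varsigma^2}\le j(x)\le(1-\alpha)^D\frac{(x+\mathcal L(F))^2}{2\varsigma^2}.$$
Extrapolating the NCLT would suggest the exponent $x^2/(2\varsigma^2)$ for every $\alpha$. For large $x$ this is too optimistic by the factor $(1-\alpha)^{-D}$. □

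### 3.2. V-functionals

Let $\mathcal V(G):=\iint g\,dG\,dG$, where $g$ is continuous and $|g(x_1,x_2)|\le C\phi_{\lambda'}(x_1)\phi_{\lambda'}(x_2)$ for some $0\le\lambda'<\lambda$. By uniform integrability, $\mathcal V$ is $\|\cdot\|_\lambda$-continuous at every DF whose tails are $O(|x|^{-\lambda})$. Whenever the LDP of Theorem 2.1 or 2.3 holds, all DFs of finite rate have such tails (Step 3 in Appendix A). So Theorem 2.6 applies, with
$$\mathcal V(F_u)=\int_0^1\!\!\int_0^1\mathbb E\big[g(X_0+u(t),X_0'+u(t'))\big]\,dt\,dt',$$
where $X_0'$ is an independent copy of $X_0$.

**Example 3.2** (*Sample variance*). Let $g(x_1,x_2)=\frac12(x_1-x_2)^2$, for which the limit in [2] vanishes. Assume (1) for some $\lambda>2$. We have $\mathcal V(F_u)=\mathcal V(F)+\mathrm{Var}[u(\tau)]$. Let $\theta$ be the largest eigenvalue of the kernel $b_\beta|t-t'|^{-D}$, compressed to the functions of mean zero in $L^2[0,1]$. Then for $x>0$
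$$n^{-D}\log\mathbb P[\mathcal V(\hat F_n)>\mathcal V(F)+x]\longrightarrow-\frac{x}{2\sigma^2\theta}.$$

In contrast, $\mathbb P[\mathcal V(\hat F_n)\le\mathcal V(F)-x]$ is exponentially small in $n$, under (a) and (b) alone. By Theorem 2.5(i) it suffices to see that the DFs with variance at most $\mathcal V(F)-x$ keep a positive sup-distance from $\mathbb M$. Otherwise, centering and passing to a weak limit would give an element of $\mathbb M$ with variance below $\mathcal V(F)$, which is impossible. □

### 3.3. Degenerate V-functionals

The Cramér–von Mises functional $T(G):=\int(G-F)^2\,dF$ is continuous in the sup-norm, and $T(F(\cdot-x))\to\frac13$ as $x\to\infty$. By Theorem 2.5(ii), $\mathbb P[T(\hat F_n)>z]\ge e^{-Cn^D}$ for each $z<\frac13$ and large $n$.

Consider a stationary ergodic alternative with marginal DF $G\notin\mathbb M$ and $T(G)<\frac13$. The $p$-values of the Cramér–von Mises test then decay no faster than $e^{-Cn^D}$. Those of the test based on the sup-distance from $\hat F_n$ to $\mathbb M$ decay exponentially, by Theorem 2.5(i).

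## Appendix A. Proof of Theorems 2.1 and 2.3

We begin with some notation. Constants $C$ do not depend on $n$. For $m\in\mathbb N$ we define the random profiles
$$U_{n,m}(t):=\sum_{s\ge m}a_s\varepsilon_{\lceil nt\rceil-s},\qquad U_n:=U_{n,m_n},\qquad m_n:=\lceil\log n\rceil .$$
For every $\eta>0$,
$$\|F_u-F_{u'}\|_\infty\le\sup_x\big(F(x+\eta)-F(x)\big)+\|u-u'\|_1/\eta .$$
So $u\mapsto F_u$ is uniformly continuous from $L^1$ to the sup-norm. With $\omega_M(G):=\sup_{|x|\ge M}\phi_\lambda(x)|G(x)-\mathbb 1_{[0,\infty)}(x)|$, we have
$$\|G-H\|_\lambda\le\phi_\lambda(M)\|G-H\|_\infty+\omega_M(G)+\omega_M(H).\tag{3}$$

We prove sufficiency in both theorems together. For Theorem 2.3 let $\gamma_0:=\gamma$. For Theorem 2.1 let $\gamma_0:=\gamma_*$, $c(0):=0$ and $c(y):=\infty$ for $y\ne0$; note that (1) implies $x^{-\gamma_*}\log\mathbb P[|\varepsilon_0|>x]\to-\infty$. In both cases the speed is $v_n:=n^{\gamma_0\beta}\le n^D$, and the rate function $J$ is given by (2).

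We call $\|h\|_2^2/(2\sigma^2)+\sum c(y_i)$ the *cost* of the representation $u=\mathcal Rh+\sum y_ik_{s_i}$. Let $\Phi_L$ be the set of profiles having a representation of cost at most $L$. For the LDP it suffices that the level sets are compact and that, for all $L$, $\delta>0$ and $G$,
$$\limsup_{n\to\infty}v_n^{-1}\log\mathbb P\Big[\inf_{J(H)\le L}\|\hat F_n-H\|_\lambda>\delta\Big]\le-L,\tag{4}$$
$$\liminf_{n\to\infty}v_n^{-1}\log\mathbb P\big[\|\hat F_n-G\|_\lambda<\delta\big]\ge-J(G).\tag{5}$$
The proof uses Lemmas A.1–A.4, which follow it.

*Step 1: the sup-norm.* By Lemma A.1, $\mathbb P[\|\hat F_n-F_{U_n}\|_\infty>\delta]$ is negligible at speed $v_n$. So Lemma A.3 and the uniform continuity of $u\mapsto F_u$ give (4) and (5) for $\lambda=0$. They also show that $\{J\le L\}=\{F_u:u\in\Phi_L\}$ is compact in the sup-norm.

*Step 2: the tails.* We claim that for all $L\ge2$ and $\delta>0$ there is an $M$ with
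$$\mathbb P[\omega_M(\hat F_n)>\delta]\le2e^{-Lv_n}\quad\text{for all }n.\tag{6}$$
For $M\ge1$ we have $\omega_M(\hat F_n)\le2^\lambda\sup_{z\ge M}z^\lambda n^{-1}\#\{t\le n:|X_t|\ge z\}$. In Theorem 2.3, Lemma A.4 applies to $\xi_j=\varepsilon_j$ with $p=1/\beta>\lambda$, and (6) follows.

In Theorem 2.1 we may assume $\lambda\ge1/\beta$, since condition (1) is the same for all $\lambda\le1/\beta$. Then $\gamma=\lambda D\in[\gamma_*,2)$. Given $b>0$, condition (1) provides an $A$ such that $\xi_j'':=\varepsilon_j\mathbb 1_{\{|\varepsilon_j|>A\}}$ satisfies $\mathbb P[|\xi_j''|>x]\le e^{-(x/b)^\gamma}$ for all $x\ge0$.

We apply Lemma A.4 twice: to $\xi_j''$ with exponent $\gamma$, so that $p=\lambda$, and to the bounded variables $\varepsilon_j-\xi_j''$ with exponent 2, so that $p=2/D$. The two resulting sequences add up to $(X_t)$. Hence, with probability at least $1-2e^{-Lv_n}$, we have for all $z>0$
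$$z^\lambda n^{-1}\#\{t\le n:|X_t|\ge z\}\le(2CbL^{1/\gamma})^\lambda+C_{A,L}\,z^{\lambda-2/D}.$$
Here $C$ does not depend on $b$. Choosing first $b$ small and then $M$ large gives (6).

*Step 3: the weighted norm.* Take $M$ from (6) with $L+2$ in place of $L$. The set $\{\omega_M>\delta\}$ is open in the sup-norm. So (5) for $\lambda=0$ shows that $\omega_M(H)\le\delta$ whenever $J(H)\le L$. By (3), the level sets are therefore compact w.r.t. $\|\cdot\|_\lambda$. By (3) and (6), the bounds (4) and (5) carry over from the sup-norm to $\|\cdot\|_\lambda$. This proves sufficiency.

*Step 4: necessity of $\lambda<2/D$.* Let $h_\eta:=\eta^{-1/2}\mathbb 1_{[0,\eta]}$ and $u_\eta:=\mathcal Rh_\eta\ge0$. Then $I(F_{u_\eta})\le1/(2\sigma^2)$. As $\eta\to0$ we have $\|u_\eta\|_1\to0$, so $F_{u_\eta}\to F$ uniformly. On $[\eta/2,\eta]$ we have $u_\eta\ge2x_\eta$, where $x_\eta$ is a fixed positive multiple of $\eta^{-D/2}$. Thus, for small $\eta$,
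$$F(x_\eta)-F_{u_\eta}(x_\eta)\ge\frac\eta2\big(F(x_\eta)-F(-x_\eta)\big)\ge\frac\eta4 .$$
If $\lambda\ge2/D$, then $\|F_{u_\eta}-F\|_\lambda$ stays bounded away from zero. Hence $\{I\le1/(2\sigma^2)\}$ is not compact.

*Step 5: the remaining necessity assertions.* Suppose that $\mathbb P[|\varepsilon_0|>x_i]\ge\exp(-Cx_i^\gamma)$ along some sequence $x_i\to\infty$. This holds in Theorem 2.3, and it holds in Theorem 2.1 when the tail condition fails.

First let $\lambda\ge1/\beta$. In both theorems $v_n\ge n^{\gamma/\lambda}$. Put $n:=\lceil x_i^\lambda\rceil$, and fix $s$ with $a_s\neq0$. Since $X_1-a_s\varepsilon_{1-s}$ is independent of $\varepsilon_{1-s}$, we have $|X_1|\ge|a_s|x_i/2$ with probability at least $\frac12e^{-Cv_n}$ for large $i$. On this event $\hat F_n$ lies in
$$B:=\Big\{G:\ \sup_x\phi_\lambda(x)\big(G(x)-G(x-)\big)\ge c_0\Big\}$$
for a fixed $c_0>0$. The set $B$ is closed and contains no continuous DF, so $J=\infty$ on $B$. This contradicts the upper bound of the LDP.

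Now let $\lambda<1/\beta$ in Theorem 2.1, so that $\gamma=\gamma_*$. Put $n:=\lceil x_i^{1/\beta}\rceil$, fix a small $\eta>0$, and let $z:=\eta^{-\beta}/4$. The event $\{|\varepsilon_0|>x_i\}$ has probability at least $e^{-Cn^D}$. On it, for large $i$, we have $|a_t\varepsilon_0|\ge2z$ for all $t\in(\eta n/2,\eta n]$.

The vector $(X_t-a_t\varepsilon_0)_t$ is independent of $\varepsilon_0$, and its coordinates have bounded variances. So with probability at least $\frac12$, at least half of these $t$ satisfy $|X_t-a_t\varepsilon_0|\le z$. Then $\hat F_n$ lies in the closed set $B_\eta$ of DFs giving mass at least $\eta/5$ to $\{|x|\ge z\}$. The LDP would thus imply $\inf_{B_\eta}I\le C$ for all small $\eta$.

However, if $F_{\mathcal Rh}\in B_\eta$, Chebyshev's inequality gives $\eta/5\le C\eta^{2\beta}(1+\|h\|_2^2)$. Since $2\beta>1$, we get $\inf_{B_\eta}I\to\infty$ as $\eta\to0$. This contradiction completes the proof. □

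**Lemma A.1.** *Assume only* (a) *and* (b). *For every $\delta>0$ there are $m_0$ and $C$ such that, for all $m\ge m_0$ and all $n$,*
$$\mathbb P\big[\|\hat F_n-F_{U_{n,m}}\|_\infty>3\delta\big]\le Cn\,e^{-\delta^2n/m}.$$

**Proof.** Let $Y_t:=\sum_{s\ge m}a_s\varepsilon_{t-s}$, and let $G_m$ be the DF of $X_t-Y_t$. Since $F$ is continuous, $\|G_m-F\|_\infty\le\delta$ for $m\ge m_0$.

Fix $x$, and put $\zeta_t:=\mathbb 1_{\{X_t\le x\}}-G_m(x-Y_t)$. Along each residue class modulo $m$, the $\zeta_t$ are martingale differences with conditional range of length one. Hölder's inequality over the $m$ classes and Hoeffding's lemma give $\mathbb E\exp(\theta\sum_{t\le n}\zeta_t)\le\exp(mn\theta^2/8)$ for real $\theta$. Therefore
$$\mathbb P\big[|\hat F_n(x)-F_{U_{n,m}}(x)|>2\delta\big]\le2e^{-2\delta^2n/m}.\tag{7}$$

Let $R:=e^{\delta^2n/m}$. We may assume that $F(-R)\le\delta$ and $1-F(R)\le\delta$, since otherwise $R$ is bounded and the assertion is trivial. Choose a grid of at most $CR$ points in $[-2R,2R]$, including the endpoints, whose mesh $\eta$ satisfies $\sup_x(F(x+\eta)-F(x))\le\delta$.

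The event $\{\max_{t\le n}|Y_t|>R\}$ has probability at most $CnR^{-2}$. Outside it, $F_{U_{n,m}}$ increases by at most $\delta$ over each grid cell and over each of the two remaining half-lines. Now apply (7) at the grid points and use monotonicity. □

For $j\le n$ let
$$k_{n,j}(t):=n^\beta a_{\lceil nt\rceil-j}\,\mathbb 1_{\{\lceil nt\rceil-j\ge m_n\}},\qquad\text{so that}\qquad U_n=n^{-\beta}\sum_{j\le n}\varepsilon_jk_{n,j}.$$

**Lemma A.2.** *We have $\sup_{j\le n}\|k_{n,j}-k_{j/n}\|_1/w(j/n)\to0$.*

**Proof.** Fix $\eta\in(0,1)$. By (a), $k_{n,j}(t)/k_{j/n}(t)\to1$ uniformly on $\{t-j/n\ge\eta\}$. The remaining $t$ occur only if $j/n>-\eta$, and then $w(j/n)\ge2^{-\beta}$. They contribute at most $C(\eta+1/n)^{1-\beta}$ to the norm of either function. □

**Lemma A.3.** *In the setting of Steps 1–3, the sets $\Phi_L$ are compact in $L^1$, and $\bigcap_{L'>L}\Phi_{L'}=\Phi_L$. Moreover, for $\delta>0$ and $u\in\Phi_L$,*
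$$\limsup_{n\to\infty}v_n^{-1}\log\mathbb P[\mathrm{dist}(U_n,\Phi_L)>\delta]\le-L\le\liminf_{n\to\infty}v_n^{-1}\log\mathbb P[\|U_n-u\|_1<\delta].$$

**Proof.** For $N\in\mathbb N$, divide $(-N,1]$ into the intervals $\Delta_i:=((i-1)/N,i/N]$. Put $\tilde k_s:=k_{i/N}$ for $s\in\Delta_i$, and $\tilde k_s:=0$ for $s\le-N$. Then $e_N:=\sup_s\|k_s-\tilde k_s\|_1\to0$, and $\|k_s-\tilde k_s\|_1\le Cw(s)$. Since $w$ is square integrable, the numbers
$$\delta_N:=2e_N+2\Big(\int_{-\infty}^1\min\{2e_N,Cw(s)\}^2ds\Big)^{1/2}$$
tend to zero. Here $C$ is taken large enough to bound $\|k_{n,j}-\tilde k_{j/n}\|_1/w(j/n)$ as well.

*Compactness.* The operator $\mathcal R$ is a norm limit of the finite-rank operators $h\mapsto\int h(s)\tilde k_s\,ds$. It is therefore weak-to-norm continuous on balls. Order the jumps by size. A bound on the cost then gives $|y_i|\le Ci^{-1/\gamma_0}$, which is summable because $\gamma_0<1$.

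Allow $s_i=-\infty$ with $k_{-\infty}:=0$; this creates no new profiles. With the weak topology for $h$ and the product topology for the jumps, the cost is lower semicontinuous and has compact level sets. On these sets the profile is a continuous function of its representation. This proves the first two assertions.

*Reduction to block sums.* Let
$$Z_{n,i}:=n^{-\beta}\sum_{j/n\in\Delta_i}\varepsilon_j,\qquad\tilde U_n:=\sum_iZ_{n,i}\,k_{i/N}.$$
Then $U_n-\tilde U_n=\sum_j\varepsilon_j\mathbf x_j$ with $\mathbf x_j:=n^{-\beta}(k_{n,j}-\tilde k_{j/n})$. By Lemma A.2, for large $n$,
$$\sup_j\|\mathbf x_j\|_1\le\delta_Nn^{-\beta},\qquad\sum_j\|\mathbf x_j\|_1^2\le\delta_N^2n^{-D}.$$
For the variables $W_j$ of Lemma C.1, the triangle inequality gives
$$\mathbb E\Big\|\sum_jW_j\mathbf x_j\Big\|_1\le C\Big(\sum_{s\ge m_n}a_s^2\Big)^{1/2}+C_Nn^{-D/2}\longrightarrow0 .$$
Recall that $v_n\le n^D$ and $v_n^{1/\gamma_0}=n^\beta$. Lemma C.1 with $r=L'v_n$ therefore gives, for each $L'\ge2$ and large $n$,
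$$\mathbb P\big[\|U_n-\tilde U_n\|_1>C(L')^{1/\gamma_0}\delta_N\big]\le e^{-L'v_n},\tag{8}$$
with $C$ independent of $N$ and $L'$. Taking $L'>L$ and then $N$ large, we may replace $U_n$ by $\tilde U_n$ in both bounds, at the price of halving $\delta$.

*The bounds.* The $Z_{n,i}$ are independent. By Lemma C.2 and scaling, the vector $(Z_{n,i})_i$ satisfies the LDP with speed $v_n$ and good rate function $\sum_i\iota(z_i)$, where
$$\iota(z):=\min\Big\{\frac{Nx^2}{2\sigma^2}+c(y):\ x+y=z\Big\},$$
and only $x=0$ is admitted if $\gamma_0<\gamma_*$.

Suppose that $\sum_i\iota(z_i)\le L$, with minimizers $x_i,y_i$. Take $h=Nx_i$ on $\Delta_i$, $h=0$ elsewhere, and jumps $y_i$ at $i/N$. This gives an element of $\Phi_L$ within $\delta_N\sigma\sqrt{2L}$ of $\sum_iz_ik_{i/N}$. So for large $N$ the rate exceeds $L$ on the closed set of all $(z_i)$ with $\mathrm{dist}(\sum_iz_ik_{i/N},\Phi_L)\ge\delta/2$. The upper bound follows.

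Conversely, let $u=\mathcal Rh+\sum_ly_lk_{s_l}$ have cost at most $L$. Put $z_i:=\int_{\Delta_i}h+\sum_{s_l\in\Delta_i}y_l$. The Cauchy–Schwarz inequality and the subadditivity of $c$ give $\sum_i\iota(z_i)\le L$. Also
$$\Big\|u-\sum_iz_ik_{i/N}\Big\|_1\le\delta_N\Big(\|h\|_2+\sum_l|y_l|\Big).$$
For large $N$, the lower bound for a small neighborhood of $(z_i)$ finishes the proof. □

**Lemma A.4.** *Let $\gamma\in(0,2]$, $p:=\max\{\gamma/D,1/\beta\}$ and $v_n:=n^{\min\{D,\gamma\beta\}}$. Let the $\xi_j$ be i.i.d. with $\mathbb P[|\xi_j|>x]\le2e^{-(x/b)^\gamma}$ for $x\ge0$, and put $Y_t:=\sum_sa_s(\xi_{t-s}-\mathbb E\xi_0)$. Then for $L\ge2$, with probability at least $1-e^{-Lv_n}$,*
$$n^{-1}\#\{t\le n:|Y_t|\ge z\}\le(CbL^{1/\gamma}/z)^p\quad\text{for all }z>0 .$$
*The constant $C$ depends only on $\gamma$ and $(a_s)$.*

**Proof.** On $\mathbb R^n$ consider the norm
$$|\mathbf y|_p:=n^{-1/p}\max_{\emptyset\neq E\subset\{1,\dots,n\}}(\#E)^{1/p-1}\sum_{t\in E}|y_t| .$$
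Taking $E=\{t:|y_t|\ge z\}$ shows that $n^{-1}\#E\le(|\mathbf y|_p/z)^p$. By Hölder's inequality, $|\mathbf y|_p^p\le n^{-1}\sum_t|y_t|^p$.

We apply Lemma C.1 in this norm to $\mathbf x_j:=(a_{t-j})_{1\le t\le n}$, where $a_s:=0$ for $s<0$. The mean term is at most $(\mathbb E|\sum_sa_sW_s|^p)^{1/p}<\infty$.

To bound $\Gamma_q$ for $q\in[1,2]$, let $\#E=e$ and $d_j:=\sum_{t\in E}|a_{t-j}|$. By (a),
$$\sup_jd_j\le Ce^{1-\beta},\qquad\sum_jd_j^2\le C\sum_{t,t'\in E}(1+|t-t'|)^{-D}\le Ce^{3-2\beta}.$$
Interpolation gives $\|d\|_{q'}\le Ce^{1-\beta+1/q'}$, where $q'$ is conjugate to $q$. Hence
$$\Gamma_q\le Cn^{-1/p}\max_{1\le e\le n}e^{1/p-\beta+1/q'}=C\max\{n^{-1/p},\,n^{1/q'-\beta}\}.$$

Since $p\le2/D$, we get $\Gamma_2\le Cn^{-D/2}\le Cv_n^{-1/2}$. For $q=\gamma\vee1$ we claim that $1/q'-\beta+1/p\le0$. If $\gamma\le1$, this is the inequality $p\ge1/\beta$. If $\gamma>1$, then $p=\gamma/D$ and the left-hand side equals $(1-\beta)(1-2/\gamma)\le0$. Thus $\Gamma_{\gamma\vee1}\le Cn^{-1/p}=Cv_n^{-1/\gamma}$. Now take $r=Lv_n$ in Lemma C.1. □

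## Appendix B. Proof of Proposition 2.2 and Theorems 2.4 and 2.5

**Proof of Proposition 2.2.** The kernel $x_+^{-\beta}$ lies in weak $L^{1/\beta}$. By O'Neil's inequality [21], convolution with it maps $L^2$ boundedly into the Lorentz space $L^{2/D,2}$. That is,
$$\int_0^\infty x\,|\{|\mathcal Rh|>x\}|^D\,dx\le C\|h\|_2^2 ,$$
which is the lower bound.

For the upper bound let $g_a(s):=\pi^{-1}\sin(\pi\beta)(s-a)^{\beta-1}\mathbb 1_{\{s>a\}}$. The beta integral gives $\mathcal R(g_a-g_{a'})=\mathbb 1_{(a,a']}$ for $0\le a\le a'\le1$. Scaling gives $\|g_a-g_{a'}\|_{L^2(\mathbb R)}^2=C|a-a'|^D$. By polarization, for $l,l'\in[0,1]$,
$$0\le\langle g_0-g_l,\,g_0-g_{l'}\rangle=\tfrac C2\big(l^D+l'^D-|l-l'|^D\big)\le C\min\{l,l'\}^D .$$
Let $l_\pm(x):=\rho(\{y:\pm y>x\})$, and put $h_+:=\int_0^\infty(g_0-g_{l_+(x)})\,dx$. If the integral in the proposition is finite, the last bound shows that this integral converges in $L^2$, with $\|h_+\|_2^2\le2C\int_0^\infty x\,l_+(x)^Ddx$. The same argument applies to $h_-:=\int_0^\infty(g_{1-l_-(x)}-g_1)\,dx$. Finally,
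$$\mathcal R(h_+-h_-)=\int_0^\infty\big(\mathbb 1_{(0,l_+(x)]}-\mathbb 1_{(1-l_-(x),1]}\big)\,dx$$
has law $\rho$ under Lebesgue measure on $[0,1]$. □

**Proof of Theorem 2.4.** Let $\pi_n:=n^{1-\kappa\beta}$, and fix $p$ with $\lambda\vee1<p<1/\beta$. By (3) and Markov's inequality, the sup-norm and $\|\cdot\|_\lambda$ are uniformly equivalent on sets of DFs with bounded $p$th absolute moment. Also $\|k_s\|_{L^p}\le Cw(s)$. So $(s,y)\mapsto F_{yk_s}$ is $\|\cdot\|_\lambda$-continuous, and $F_{yk_s}\to F$ as $|y|w(s)\to0$.

Give the index $j\le n$ the *mark* $(j/n,n^{-\beta}\varepsilon_j)$. Call a mark $(s,y)$ *large* if $|y|w(s)>\eta$. On the set of large marks, the tail assumption and a Riemann sum argument give the weak convergence
$$\pi_n^{-1}\sum_{j\le n}\mathbb P\big[(j/n,n^{-\beta}\varepsilon_j)\in\cdot\,\big]\longrightarrow ds\,\nu(dy).\tag{9}$$
The limit has the finite mass $(c_++c_-)\eta^{-\kappa}\int w^\kappa$. In particular, two or more large marks occur with probability $O(\pi_n^2)$.

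Let $\varepsilon_j^\circ:=\varepsilon_j$ if the mark of $j$ is not large, and $\varepsilon_j^\circ:=0$ otherwise. Consider $S:=\sum_j\varepsilon_j^\circ\mathbf x_j$ for vectors with $\|\mathbf x_j\|\le Cn^{-\beta}w(j/n)$. The omitted terms have total expected norm $O(\pi_n)$, so $\mathbb E\|S\|\le\mathbb E\|\sum_j\varepsilon_j\mathbf x_j\|+o(1)$.

By Yurinskii's argument [19, Lemma 6.16], $\|S\|-\mathbb E\|S\|$ is a sum of martingale differences bounded by $b:=2C\eta$. Their conditional variances add up to at most $\Sigma^2=O(n^{-D})$. Freedman's inequality [12] gives
$$\mathbb P\big[\|S\|>\mathbb E\|S\|+\delta'\big]\le\Big(\frac{e\Sigma^2}{b\delta'}\Big)^{\delta'/b}.$$
For given $\delta'>0$, this is $o(\pi_n)$ once $\eta$ is small enough.

We use this bound twice. First take $\mathbf x_j=n^{-\beta}k_{n,j}$ in $L^1$, where $\mathbb E\|U_n\|_1\to0$. Then take $\mathbf x_j=(a_{t-j})_{1\le t\le n}$ with the norm $(n^{-1}\sum_t|y_t|^p)^{1/p}$. The required bound on $\|\mathbf x_j\|$ holds because $p\beta<1$, and the mean is bounded because $p<2$.

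Now fix $R\ge1$ and $\delta>0$, and choose first $\delta'$ and then $\eta$ small. Together with Lemmas A.1 and A.2, these bounds show that the following holds outside an event of probability $CR^{-\kappa}\pi_n+o(\pi_n)$:

- There is at most one large mark $(s,y)$, and it satisfies $|y|w(s)\le R$. We put $y=0$ if there is none.
- The $p$th absolute moments of $\hat F_n$ and $F_{yk_s}$ are bounded by a constant that depends on $R$ but not on $\delta'$ or $\eta$.
- The two DFs are so close in the sup-norm that $\|\hat F_n-F_{yk_s}\|_\lambda\le\delta$.

Let $B^\delta$ be the closed $\delta$-neighborhood of $B$, and let $B_\delta$ be the open set of DFs at distance more than $\delta$ from the complement of $B$. For small $\delta$ we have $F\notin B^\delta$. For small $\eta$, all $(s,y)$ with $F_{yk_s}\in B^\delta$ are then large, so $\mu(B^\delta)<\infty$. By (9) and the portmanteau theorem, all limit points of $\pi_n^{-1}\mathbb P[\hat F_n\in B]$ lie between $\mu(B_\delta)-CR^{-\kappa}$ and $\mu(B^\delta)+CR^{-\kappa}$. Let $R\to\infty$ and $\delta\to0$. □

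**Proof of Theorem 2.5.** Part (i) is Lemma A.1 with $m$ fixed, because $F_{U_{n,m}}\in\mathbb M$.

For (ii), mixtures with compactly supported $\rho$ are uniformly dense in $\mathbb M$. By the proof of Proposition 2.2, they have the form $F_{\mathcal Rh}$ with $h$ vanishing on $(-\infty,0)$. By continuity of $\mathcal R$ we may further assume that $h$ is continuous on $[0,1]$.

Choose a bounded function $\psi$ with $\mathbb E\psi(\varepsilon_0)=0$ and $\mathbb E[\varepsilon_0\psi(\varepsilon_0)]=1$. For large $n$ define a probability measure by
$$d\mathbb Q_n:=\prod_{j=1}^n\big(1+\theta_j\psi(\varepsilon_j)\big)\,d\mathbb P,\qquad\theta_j:=n^{\beta-1}h(j/n).$$
Under $\mathbb Q_n$ the innovations are independent with bounded variances, and $\varepsilon_j$ has mean $\theta_j$ for $1\le j\le n$. By Lemma A.2, the mean of $U_n$ tends to $\mathcal Rh$ in $L^1$. The variance of $U_n(t)$ is at most $C\sum_{s\ge m_n}a_s^2\to0$. So for each $\eta>0$ the events $A_n:=\{\|U_n-\mathcal Rh\|_1<\eta\}$ satisfy $\mathbb Q_n[A_n]\to1$.

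By the Cauchy–Schwarz inequality,
$$\mathbb Q_n[A_n]^2\le\mathbb P[A_n]\prod_{j=1}^n\big(1+\theta_j^2\,\mathbb E\psi(\varepsilon_0)^2\big)\le\mathbb P[A_n]\,e^{Cn^D}.$$
Lemma A.1 with $m=m_n$ and the continuity of $u\mapsto F_u$ complete the proof. □

## Appendix C. Probabilistic auxiliaries

**Lemma C.1.** *Let $\gamma\in(0,2]$. Let the $\xi_j$ be independent with $\mathbb P[|\xi_j|>x]\le2e^{-(x/b)^\gamma}$, and let the $W_j$ be i.i.d. and symmetric with $\mathbb P[|W_j|>x]=e^{-x^\gamma}$, for $x\ge0$. Let the $\mathbf x_j$ lie in a finite-dimensional normed space, with $\sum_j\|\mathbf x_j\|^2<\infty$. Put $\Gamma_q:=\sup\{\|\sum_jt_j\mathbf x_j\|:\|t\|_{\ell^q}\le1\}$. Then for $r\ge2$, with probability at least $1-e^{-r}$,*
$$\Big\|\sum_j(\xi_j-\mathbb E\xi_j)\mathbf x_j\Big\|\le C_\gamma b\Big(\mathbb E\Big\|\sum_jW_j\mathbf x_j\Big\|+r^{1/2}\Gamma_2+r^{1/\gamma}\Gamma_{\gamma\vee1}\Big).$$

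**Proof.** By approximation it suffices to bound $r$th moments of finite sums. By symmetrization and the comparison principle [19, Lemma 4.6], the $L^r$-norm of the left-hand side is at most $4b$ times that of $\|\sum_jW_j\mathbf x_j\|$.

The $W_j$ satisfy $\|W_j\|_{L^{2r}}\le C_\gamma\|W_j\|_{L^r}$ for all $r\ge2$. For independent centered variables with this property, Latała and Strzelecka [18, Theorem 1.1] proved that
$$\Big(\mathbb E\Big\|\sum_jW_j\mathbf x_j\Big\|^r\Big)^{1/r}\le C_\gamma\Big(\mathbb E\Big\|\sum_jW_j\mathbf x_j\Big\|+\sup_\varphi\Big\|\sum_jW_j\varphi(\mathbf x_j)\Big\|_{L^r}\Big),$$
where $\varphi$ ranges over the dual unit ball. For scalar sums, with $q'$ conjugate to $\gamma\vee1$,
$$\Big\|\sum_jt_jW_j\Big\|_{L^r}\le C_\gamma\big(r^{1/2}\|t\|_{\ell^2}+r^{1/\gamma}\|t\|_{\ell^{q'}}\big);$$
see [14] for $\gamma\ge1$ and [16] for $\gamma\le1$. Duality and Markov's inequality give the assertion. □

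**Lemma C.2.** *In the setting of Steps 1–3 of Appendix A, $Z_l:=l^{-\beta}(\varepsilon_1+\dots+\varepsilon_l)$ satisfies the LDP with speed $l^{\gamma_0\beta}$ and good rate function*
$$\iota_1(z):=\min\{x^2/(2\sigma^2)+c(y):x+y=z\},$$
*where only $x=0$ is admitted if $\gamma_0<\gamma_*$.*

**Proof.** In the setting of Theorem 2.1 this is the moderate deviation principle. By [11] it holds for centered variables if $l^{1-2\beta}\log(l\,\mathbb P[|\varepsilon_0|>l^\beta])\to-\infty$, which follows from (1).

In the setting of Theorem 2.3, the results of [5] for the maximal jump range and for the transition, which go back to [20], state that
$$l^{-\gamma\beta}\log\mathbb P[\pm Z_l\ge z]\longrightarrow-\iota_1(\pm z)\qquad\text{for }z>0 .$$
The function $\iota_1$ is continuous, vanishes at zero, and is strictly increasing and unbounded in $|z|$ on each half-line. So these tail estimates imply the LDP. □
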